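\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Tscr}{\mathcal{T}}
\newcommand{\Uscr}{\mathcal{U}}
\newcommand{\Wscr}{\mathcal{W}}
\newcommand{\Cscr}{\mathcal{C}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\Dmax}{D_{max}}
\newcommand{\Time}{\mathit{Time}}
\newcommand{\Tick}{\mathit{Tick}}
\newcommand{\Adj}{\mathit{Next}}
\newcommand{\lra}{\longrightarrow}
\newcommand{\good}{\Rightarrow}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{A Short Proof that Reliability of Progressing Timed Systems
with Facts of Bounded Size is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Progressing Timed Systems (PTS) are multiset rewriting models of distributed
systems that work under deadlines. Kanovich, Ban Kirigin, Nigam, Scedrov and
Talcott showed that, under lazy time sampling, the \emph{reliability} and
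\emph{recoverability} properties of a PTS coincide, and that deciding them is
PSPACE-complete when the size of facts is bounded (by a constant or by a
number given in unary). We give a short, self-contained proof of this theorem.
Both properties fail exactly when the system can reach a configuration from
which no safe step exists. A single nondeterministic walk over ordinary
configurations finds such a configuration, and the pigeonhole principle keeps
its timestamps small. The proof needs no symbolic representation of
configurations, no search for loops, and no algorithm for realizability.
Hardness follows from a direct reduction with a fixed set of rules.
\end{abstract}

\section{Introduction}

Consider drones that must keep recent pictures of several sites without ever
exhausting their batteries. Their designer wants to know that the mission can
go on forever, and also that a flight which has been safe so far can always be
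continued safely. Kanovich, Ban Kirigin, Nigam, Scedrov and
Talcott~\cite{formats,source} formalize such requirements in timed Multiset
Rewriting (MSR). A system is \emph{realizable} if some execution stays safe
while time tends to infinity. A realizable system is \emph{reliable} if every
safe finite execution can be continued in this way. It is \emph{recoverable}
if no safe execution reaches a \emph{point-of-no-return}, a safe state from
which failure is inevitable.

The main theorem of~\cite{source} concerns \emph{Progressing Timed Systems}
(PTSes) under lazy time sampling. For these, reliability and recoverability
coincide and, given a bound on the size of facts, they are PSPACE-complete.
This paper gives a simpler proof, based on two observations.

The first is that points-of-no-return never have to be recognized. A drone
that has flown too far may stay in the air for a long while. But if it keeps
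making safe moves for as long as it can, it comes to a state where \emph{every
next move} is unsafe. It is enough to look for these states, and they are
recognized by looking one step ahead.

The second is that the clock can be turned back. A configuration has a fixed
number of facts, so once the clock is large, some long interval of the past
contains no timestamp. No rule will ever write into that interval, and no
constraint can measure its length. Shortening it by one unit therefore changes
nothing in the future behavior of the system.

We proceed as follows:
\begin{itemize}
\item Sections~\ref{sec:msr} and~\ref{sec:properties} recall the model and the
properties from~\cite{formats,source}.
\item Section~\ref{sec:relations} reduces both properties to one reachability
question.
\item Section~\ref{sec:complexity} proves the lower and the upper bound, and
concludes with the main result, Theorem~\ref{thm:main}. Beyond the existence
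of a PSPACE-complete language, the only outside result used is Savitch's
theorem.
\item Section~\ref{sec:related} discusses the origins of the ideas.
\end{itemize}

\paragraph{Relation to previous work}
The result is due to Kanovich et al.~\cite[Proposition~8 and
Theorem~1]{source}, and theirs is the only earlier proof we know. For the upper
bound they pass to equivalence classes of configurations, called
$\delta$-representations, prove a bisimulation, and count the classes. A loop
argument then gives an algorithm for realizability~\cite{formats}. Its
complement yields a test for points-of-no-return, which is called at each step
of a second search. Here this chain is replaced by
Proposition~\ref{prop:stuck}, Lemma~\ref{lem:gap} and one search. Their theorem
also assumes polynomial-space tests for applicability of rules, criticality and
time sampling; we carry out these tests directly on the input. The separate
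results of~\cite{source} on time-bounded problems are not treated here.

\section{Multiset Rewriting Systems}
\label{sec:msr}

Let $\Sigma$ be a finite typed first-order alphabet. Outside $\Sigma$, each
type has infinitely many \emph{nonces}, which serve as fresh values. A
\emph{renaming} is a type-preserving permutation of the nonces. A \emph{fact}
is an atomic formula, and its \emph{size} is the number of symbol occurrences
in it, nonces included. We write $F@t$ for the fact $F$ with \emph{timestamp}
$t\in\mathbb{N}$. The timestamp does not count towards the size.

A \emph{configuration} is a finite multiset of ground timestamped facts,
exactly one of which has the form $\Time@t$. This $t$ is the \emph{global
time}, and facts with larger timestamps are \emph{future facts}.

\begin{definition}[Timed MSR System]
A \emph{timed MSR system} consists of the rule $\Tick$, namely
$\Time@T\lra\Time@(T+1)$, and finitely many \emph{instantaneous rules} over
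$\Sigma$ of the form
\begin{equation}\label{eq:rule}
\begin{array}{l}
\Time@T,\ \Wscr,\ F_1@T_1,\ldots,F_n@T_n\ \mid\ \Cscr\ \lra\\[2pt]
\qquad\exists\vec{X}.\,[\,\Time@T,\ \Wscr,\
Q_1@(T+d_1),\ldots,Q_l@(T+d_l)\,].
\end{array}
\end{equation}
Here $d_i\in\mathbb{N}$, $\Wscr$ is a multiset of facts stamped with time
variables, and $\Time$ occurs only where shown. The \emph{guard} $\Cscr$ is a
finite set of \emph{constraints} $T'>T''\pm d$, $T'\geq T''\pm d$ or
$T'=T''\pm d$, where $d\in\mathbb{N}$ and $T',T''$ are timestamps on the left
side. Time variables may be repeated, but do not occur inside facts.
\end{definition}

A ground substitution \emph{matches} rule~\eqref{eq:rule} in a configuration
$\Sscr$ if it maps the left side to a submultiset of $\Sscr$, makes the guard
true, and maps $\vec{X}$ to distinct nonces absent from $\Sscr$.\footnote{One
may also require fresh values to be absent from all earlier configurations.
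This affects none of the properties below: whenever a trace reuses a nonce that
has disappeared, swap it with a previously unused one in the rest of the
trace.} Replacing the instance of the left side of a rule $r$ by the instance
of its right side gives a \emph{step} $\Sscr\lra_r\Sscr'$. A \emph{trace} is a
finite or infinite sequence of configurations linked by steps. It is an
\emph{infinite time trace} if it uses $\Tick$ infinitely often.

To assume a \emph{bound $k$ on the size of facts} means that the facts of the
initial configuration have size at most $k$, and that only rule instances whose
facts have size at most $k$ are considered. If $k$ is known in advance to bound
all facts that can arise, this excludes nothing. Neither the timestamps nor the
number of nonces in a trace is bounded.

\subsection{Progressing Timed Systems}

\begin{definition}[Progressing Timed System]
A timed MSR system is a \emph{PTS} if each of its instantaneous
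rules~\eqref{eq:rule} satisfies three conditions:
\begin{itemize}
\item[i)] it is balanced, that is, $l=n$;
\item[ii)] its guard contains $T\geq T_i$ for $i=1,\ldots,n$;
\item[iii)] $d_i\geq 1$ for some $i$.
\end{itemize}
\end{definition}

Thus every step of a PTS preserves the number of facts. An instantaneous step
consumes no future fact and creates at least one.

\section{Quantitative Temporal Properties}
\label{sec:properties}

\subsection{Critical Configurations and Time Sampling}

A \emph{critical configuration specification} $\CS$ is a finite set of
\emph{patterns} $\tup{\Wscr,\Cscr}$, where $\Wscr$ is a multiset of facts
stamped with time variables and $\Cscr$ is a set of constraints on these
variables. A ground substitution \emph{matches} the pattern in $\Sscr$ if it
maps $\Wscr$ to a submultiset of $\Sscr$ and makes $\Cscr$ true. Any nonces in
a pattern are matched up to renaming. A configuration is \emph{critical} if
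some pattern has a match in it. A trace is \emph{compliant} if none of its
configurations is critical.

A step from $\Sscr$ is \emph{lazy} if it is instantaneous, or if it is a
$\Tick$ and no instantaneous rule has a match in $\Sscr$. A trace \emph{uses
lazy time sampling}, or is \emph{lazy} for short, if all its steps are lazy.

\subsection{Verification Problems}

Fix a system $\Tscr$, a specification $\CS$ and an initial configuration
$\Sscr_0$.

\begin{definition}[Realizability]
$\Tscr$ is \emph{realizable} if a compliant lazy infinite time trace starts at
$\Sscr_0$.
\end{definition}

\begin{definition}[Recoverability]
A \emph{point-of-no-return} is a non-critical configuration at which no
compliant lazy infinite trace starts. $\Tscr$ is \emph{recoverable} if it is
realizable and no compliant lazy trace from $\Sscr_0$ reaches a
point-of-no-return.
\end{definition}

\begin{definition}[Reliability]
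$\Tscr$ is \emph{reliable} if it is realizable and, whenever a compliant lazy
trace from $\Sscr_0$ reaches $\Sscr$, a compliant lazy infinite time trace
starts at $\Sscr$.
\end{definition}

\section{Relations Among Properties of PTSes}
\label{sec:relations}

\begin{definition}[Stuck Configuration]
A \emph{safe step}, written $\Sscr\good\Sscr'$, is a lazy step between two
non-critical configurations. A configuration is \emph{stuck} if no safe step
starts at it. We let $h(\Sscr)$ be the least number of safe steps that lead
from $\Sscr$ to a stuck configuration, and $h(\Sscr)=\infty$ if none can be
reached.
\end{definition}

In particular, critical configurations are stuck. The compliant lazy traces
from a non-critical configuration are exactly the sequences of safe steps
from it.

\begin{proposition}\label{prop:stuck}
For a PTS $\Tscr$ under lazy time sampling, a specification $\CS$ and an
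initial configuration $\Sscr_0$, the following are equivalent:
\begin{center}
(a) $\Tscr$ is reliable;\qquad (b) $\Tscr$ is recoverable;\qquad
(c) $h(\Sscr_0)=\infty$.
\end{center}
\end{proposition}

\begin{proof}
That (a) implies (b) is immediate from the definitions.

Assume (b). By realizability $\Sscr_0$ is not critical. So a stuck
configuration reached from $\Sscr_0$ by safe steps would be a
point-of-no-return on a compliant lazy trace. Hence (c) holds.

Assume (c). Then $\Sscr_0$ is not critical. Let $\Sscr$ be reached from
$\Sscr_0$ by safe steps, possibly none. No configuration reached from $\Sscr$
by safe steps is stuck, so an infinite sequence of safe steps starts at
$\Sscr$. Each instantaneous step lowers the number of non-future facts, so the
sequence must use $\Tick$ infinitely often. This gives (a), with realizability
as the case $\Sscr=\Sscr_0$.
\qed
\end{proof}

\section{Complexity Results for PTSes}
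\label{sec:complexity}

An instance consists of $\Sigma$, a PTS $\Tscr$, a specification $\CS$, an
initial configuration $\Sscr_0$ and a bound on the size of facts. We use the
following parameters:
\begin{itemize}
\item $m$, the number of facts in $\Sscr_0$, including $\Time$;
\item $k$, the bound on the size of facts;
\item $\Dmax\geq1$, abbreviated $D$, a bound on the timestamps of $\Sscr_0$ and
on the numbers $d$ and $d_i$ in $\Tscr$ and $\CS$, all of which are written in
binary;
\item $N$, the length of the input, which is kept on a read-only tape.
\end{itemize}
As in~\cite{source}, space is measured in terms of $k$ itself. Accordingly, $k$
is a constant or is written in unary.

\subsection{PSPACE-Hardness}

We simulate a deterministic machine by a system with only one infinite lazy
trace.

\begin{proposition}[Reliability for PTSes is PSPACE-hard]\label{prop:hard}
There are a fixed PTS $\Tscr$ and a fixed specification $\CS$ for which
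reliability under lazy time sampling is PSPACE-hard, with $k=3$ and $\Dmax=1$.
\end{proposition}

\begin{proof}
Fix a deterministic one-tape Turing machine $M$ that decides a PSPACE-complete
language in polynomial space. On input $w$ it starts in state $q_0$ on
cell~$1$, moves its head at every step, and stays within cells $1,\ldots,p$,
where $p>|w|$ is polynomial in $|w|$. It halts in state $\mathit{acc}$ or
$\mathit{rej}$, neither of which has instructions.

Let $a_1\cdots a_p$ be $w$ padded with blanks, and name the cells by distinct
constants $c_1,\ldots,c_p$. The configuration $\Sscr_0$ consists of the
following facts, all with timestamp $0$:
\[
\Time,\qquad H_{q_0}(c_1),\qquad C_{a_i}(c_i)\ \ (1\leq i\leq p),\qquad
\Adj(c_i,c_{i+1})\ \ (1\leq i<p).
\]
An instruction ``in state $q$ reading $a$, write $b$, move right and enter
$q'$'' becomes the rule
\[
\begin{array}{l}
\Time@T,\ \Adj(X,Y)@T_0,\ H_q(X)@T_1,\ C_a(X)@T_2\ \mid\
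\{T\geq T_1,\ T\geq T_2\}\ \lra\\[2pt]
\qquad \Time@T,\ \Adj(X,Y)@T_0,\ H_{q'}(Y)@(T+1),\ C_b(X)@(T+1).
\end{array}
\]
For a move to the left, use $\Adj(Y,X)$ on both sides. These rules and $\Tick$
form a PTS. Let $\CS=\{\tup{\{H_{\mathit{rej}}(X)@T\},\emptyset}\}$.

Suppose a configuration has no future facts and encodes a non-halting
configuration of $M$. Exactly one instance of an instantaneous rule applies,
and laziness forces it. Then the only $H$-fact is a future fact, which forces a
$\Tick$. The result has no future facts and encodes the next configuration of
$M$. Once $M$ has halted, only $\Tick$ applies.

So all lazy traces from $\Sscr_0$ are prefixes of one infinite time trace. If
$M$ accepts $w$, this trace is compliant, and its suffixes show that $\Tscr$ is
reliable. If $M$ rejects $w$, it is not compliant, and $\Tscr$ is not even
realizable. Finally, $\Sscr_0$ is computed from $w$ in polynomial time.
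\qed
\end{proof}

\begin{remark}
The proof only needs the $c_i$ to be distinct ground terms. To keep $\Sigma$
fixed as well, take nonces, or take the numerals $s^i(z)$ and $k=O(p)$. Since
$\Tscr$ and $\CS$ are fixed, applicability, criticality and laziness can be
tested in polynomial time. These instances therefore also meet the hypotheses
of~\cite[Theorem~1]{source}.
\end{remark}

\subsection{Membership in PSPACE}

\begin{definition}[Gap]
A \emph{gap} of a configuration is an interval $[c,c+D]$ of natural numbers
that lies below its global time and contains none of its timestamps. To
\emph{shorten} the gap is to subtract $1$ from every timestamp above it,
including the global time.
\end{definition}

\begin{lemma}\label{lem:gap}
Neither renaming nonces nor shortening a gap changes $h(\Sscr)$.
\end{lemma}

\begin{proof}
Rules and patterns do not depend on the names of nonces. A renaming is
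therefore an automorphism of $\good$, and it preserves $h$.

For a gap $[c,c+D]$, put $\varphi(u)=u$ for $u<c$ and $\varphi(u)=u-1$ for
$u>c+D$. Applied to timestamps, $\varphi$ is a bijection from $A$ to $A'$,
where
\[
\begin{array}{lcl}
A&=&\{\text{configurations with global time $>c+D$, no timestamp in
$[c,c+D]$}\},\\[2pt]
A'&=&\{\text{configurations with global time $\geq c+D$, no timestamp in
$[c,c+D)$}\}.
\end{array}
\]
Both sets are closed under steps, since no rule writes a timestamp below the
global time.

If $u$ and $v$ lie on the same side of the gap, then
$\varphi(u)-\varphi(v)=u-v$. If they lie on opposite sides, these two
differences have the same sign, and both exceed $D$ in absolute value. In
either case $(u,v)$ and $(\varphi(u),\varphi(v))$ satisfy the same constraints
of $\Tscr$ and $\CS$. Hence, for $\Uscr\in A$, applying $\varphi$ to the values
of time variables is a bijection between the matches of any rule or pattern in
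$\Uscr$ and its matches in $\varphi(\Uscr)$. In particular, $\Uscr$ and
$\varphi(\Uscr)$ agree on whether they are critical and on whether a $\Tick$ is
lazy. Corresponding matches give corresponding results, because
$\varphi(t+d)=\varphi(t)+d$ for the global time $t$ of $\Uscr$ and all
$d\geq0$.

So $\varphi$ is an isomorphism from $(A,\good)$ to $(A',\good)$. As no step
leaves either set, it preserves $h$.
\qed
\end{proof}

We use Savitch's theorem~\cite{savitch} in the following form. Given an input
of length $N$ and a bound $s\geq\log N$, one can decide deterministically in
space $O(s^2)$ whether a fixed nondeterministic machine has an accepting run
within work space $s$. The other runs of the machine need not halt.

\begin{proposition}[Reliability for PTSes is in PSPACE]\label{prop:member}
Reliability of a PTS under lazy time sampling, with facts of size at most $k$,
is decidable in space polynomial in $m$, $k$, $\log\Dmax$ and $\log N$.
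\end{proposition}

\begin{proof}
Let $B=m(D+1)$. Fix a pool of $2mk$ nonces of each type that includes those of
$\Sscr_0$. Call a configuration \emph{small} if it has $m$ facts of size at
most $k$, its nonces are in the pool, its global time is at most $B$, and its
timestamps are at most $B+D$. Then $\Sscr_0$ is small, and the following hold
for every small $\Sscr$.
\begin{itemize}
\item[(i)] \emph{If the global time of $\Sscr$ is $B$, then $\Sscr$ has a gap.}
Indeed, $[0,B)$ splits into $m$ intervals of $D+1$ numbers, and there are only
$m-1$ facts besides $\Time$. Shortening the gap gives a small configuration
with global time $B-1$.
\item[(ii)] \emph{If the global time of $\Sscr$ is less than $B$ and
$\Sscr\lra_r\Sscr'$, then some renaming fixes $\Sscr$ and makes $\Sscr'$
small.} Indeed, $\Sscr'$ meets all the conditions except possibly the one on
nonces, and $\Sscr$ and $\Sscr'$ together contain at most $2mk$ nonces.
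\end{itemize}
Start with $\Sscr=\Sscr_0$ and repeat the following:
\begin{quote}
\begin{enumerate}
\item If the global time of $\Sscr$ is $B$, shorten a gap of $\Sscr$.
\item If there is no small $\Sscr'$ with $\Sscr\good\Sscr'$, ACCEPT.
\item Otherwise, guess such an $\Sscr'$ and replace $\Sscr$ by it.
\end{enumerate}
\end{quote}

\emph{Correctness.}
By (i) and Lemma~\ref{lem:gap}, line~1 preserves $h(\Sscr)$ and leaves $\Sscr$
small with global time less than $B$. By (ii), lines 2 and~3 then consider
every safe successor of $\Sscr$, up to a renaming, which preserves $h$. So
line~2 accepts exactly when $h(\Sscr)=0$. If $0<h(\Sscr)<\infty$, some guess
lowers $h$ by one. If $h(\Sscr)=\infty$, every guess keeps it infinite. Thus
there is an accepting run iff $h(\Sscr_0)<\infty$, which by
Proposition~\ref{prop:stuck} holds iff $\Tscr$ is not reliable.

\emph{Space.}
A small configuration takes $O(mk\log(mkN)+m\log(B+D))$ bits, so we can run
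through all small $\Sscr'$, reusing space. To test whether $\Sscr$ or $\Sscr'$
is critical, and whether $\Sscr\lra_r\Sscr'$, we try all substitutions and read
the constraints from the input one at a time. Only patterns and rules with at
most $m$ facts of size at most $k$ on each side can match. Their facts contain
$O(mk)$ variables, whose values must be subterms or timestamps of $\Sscr$ or
$\Sscr'$, so a substitution fits in the stated space. By (ii), a $\Tick$ from
$\Sscr$ is lazy iff no instantaneous rule leads from $\Sscr$ to a small
configuration, and this is tested in the same way.

Now apply Savitch's theorem and reverse the answer.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
For PTSes under lazy time sampling, reliability and recoverability coincide.
Given a bound $k$ on the size of facts, constant or in unary, the problem of
deciding them is PSPACE-complete, and it is PSPACE-hard already for $k=3$. It
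can be solved in space polynomial in $m$, $k$, $\log\Dmax$ and $\log N$. For
fixed $\Sigma$, $\Tscr$ and $\CS$, the space is polynomial in $m$, $k$ and
$\log\Dmax$.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:stuck}, \ref{prop:hard} and~\ref{prop:member}.
With the least valid choice of $\Dmax$, each of $m$, $k$ and $\log\Dmax$ is
$O(N)$, which gives membership in PSPACE. For fixed $\Sigma$, $\Tscr$ and
$\CS$, and with the nonces of $\Sscr_0$ numbered consecutively, $N$ is itself
polynomial in $m$, $k$ and $\log\Dmax$.
\qed
\end{proof}

\section{Related and Future Work}
\label{sec:related}

PTSes, and the argument that their infinite traces contain infinitely many
ticks, come from~\cite{formats}. Reliability and recoverability come
from~\cite{source}. Proposition~\ref{prop:stuck} rests on the familiar fact
that all paths from a vertex extend forever exactly when no dead end can be
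reached from it. A one-step extension condition already appears
in~\cite[Section~6.2]{source} for time-bounded reliability, but it is not used
there for the unbounded problem. For timed automata, Tripakis~\cite{tripakis}
excludes Zeno behavior by a structural condition and detects deadlocks by
forward reachability. The progressing condition plays a similar role here.

That time differences beyond the largest constant need not be told apart is the
idea behind the regions of Alur and Dill~\cite{alur} and the
$\delta$-representations of~\cite{mscs}, and Lemma~\ref{lem:gap} uses it too.
The saving comes from treating one gap in the past at a time. A single map
$\varphi$ then serves for the whole future of a configuration, so rules,
criticality and time sampling never have to be defined on equivalence classes.
The pool of $2mk$ nonces is taken from Kanovich, Ban Kirigin, Nigam and
Scedrov~\cite{bounded}.

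Simulating a space-bounded machine with one fact or token per cell is standard;
see \cite{cheng} for 1-safe Petri nets, \cite{rowe} for balanced MSR systems,
and \cite{formats} for realizability of PTSes. In~\cite{source}, hardness of
reliability is inferred from that of realizability, on the ground that
reliability involves recognizing points-of-no-return. The two properties can
differ on a given instance, so Proposition~\ref{prop:hard} spells out a
reduction whose instances make them agree.

Later work on progressing systems studies time-bounded resilience to
disruptions~\cite{resilience}. Another direction, proposed in~\cite{source}, is
dense time. Our proof uses discrete time both to obtain divergence from
infinitely many ticks and to store timestamps in few bits, so a dense version
would need further ideas at these two points.

\end{document}
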